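\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Spl}{Spl}

\begin{document}
\title{Smooth Particle Lifts of Wasserstein-Fisher-Rao Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much H\"older regularity a curve of positive densities in the Wasserstein-Fisher-Rao (WFR) space over the torus needs in order to be carried by smoothly moving particles. Above the exponent $1/2$, we prove that such particles exist if and only if the time derivatives of the Fourier coefficients obey a simple bound, and we show that $1/2$ cannot be lowered. Under the same bound, the sharp exponent for square-integrable acceleration is $2/5$. This is the threshold below which the energies of WFR splines can blow up as knots are added. Both results also hold in Wasserstein space.
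\end{abstract}

\section{Introduction}

Let $(\mu_t)_{t\in[0,1]}$ be a curve of positive measures whose total mass may vary. Is it the distribution of a population of particles that move and grow smoothly? The question comes from trajectory inference, where one observes populations of cells but never the path of a single cell \citep{schiebinger}. Spline methods look for paths of small acceleration that match the observations \citep{chen,benamou,chewi,clancy}. Their energies can only be expected to stay bounded under finer sampling if the underlying curve is itself carried by such paths.

At first order the answer is complete. Curves of finite energy in WFR space are the solutions of
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\Div(v_t\mu_t)=4\alpha_t\mu_t,\qquad \int_0^1\!\!\int\big(|v_t|^2+4\alpha_t^2\big)\,d\mu_t\,dt<\infty .
\end{equation}
Each of them is a superposition of particles with finite kinetic energy, with no assumption on its regularity in space. For this \emph{superposition principle} see \citet{ags} and \citet{lisini} when mass is conserved, and \citet{liero}, \citet{bredies} and \citet{almi} when it is not. \citet{abedi} treats fractional orders below one.

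\citet{clancy} carry the principle to second order for sufficiently smooth curves, by following the flow of the tangent field $(v_t,\alpha_t)$, and they conjecture analogous identities at higher orders. A prior question is which curves have particle representations of higher order at all. Flows say little about it, since the $k$-th derivative of a flow line involves $k-1$ derivatives of the field. Later work on the cone likewise assumes regular fields \citep{saidi}, and the second-order theories of \citet{brigati} and \citet{fornasier} start from measures on phase space, where the velocities are already given. When only positions are given, the problem is one of optimal transport with infinitely many marginals \citep{lavenant}. We know of no earlier sharp criterion for its value to be finite at any order above one.

We give such criteria for densities on the torus $\T^d$ that are bounded away from zero and uniformly $C^\theta$ in space. Specifically, we will 1) show that for $\theta>1/2$ a curve is carried by $C^\infty$ paths, with all moments finite, if and only if
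\begin{equation}\label{eq:weak}
|\partial_t^j\hat\mu_t(\xi)|\le C_j(1+|\xi|)^j\qquad\text{for all }j\ge0,\ \xi\in\Z^d,\ t\in[0,1];
\end{equation}
2) show that for $\theta>2/5$ the same condition yields paths of square-integrable acceleration, and hence a bound on the spline energies that is uniform in the knots; and 3) prove that both exponents are sharp, in every dimension. Thus slightly more than half a derivative of the density buys infinitely many derivatives of the paths. Allowing the mass to vary does not move either threshold.

\section{Lifts on the Cone}

In this section, we fix the notion of a particle representation and explain where condition \eqref{eq:weak} comes from. Throughout, $\T=\R/2\pi\Z$, the measure $dx$ on a torus has mass one, and $D=-i\partial$. The \emph{spectrum} of a function is the support of its Fourier transform.

\subsection{Paths and Costs}

The cone $\mathfrak C$ is $\T^d\times[0,\infty)$ with $\T^d\times\{0\}$ collapsed to a vertex, and with metric $r^2|dx|^2+dr^2$. The point $(x,r)$ is a particle of mass $r^2$ at $x$. A probability measure $P$ on continuous paths $z_t=(x_t,r_t)$ is a \emph{lift} of $(\mu_t)$ if
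\begin{equation}\label{eq:lift}
\int r_t^2\,\varphi(x_t)\,dP(z)=\int\varphi\,d\mu_t\qquad\text{for all }\varphi\in C(\T^d)
\end{equation}
at every $t\in[0,1]$. Lifts with $r\equiv1$ are the usual lifts in Wasserstein space.

Write $z^{(1)}=\dot z$ and $z^{(k+1)}=\nabla_{\dot z}z^{(k)}$. In the orthonormal frame $(r^{-1}\partial_x,\partial_r)$, the components of $z^{(k)}$ are polynomials in $r$ and the derivatives of $r$ and $x$. For instance,
\begin{equation}\label{eq:acc}
|\dot z|^2=r^2|\dot x|^2+\dot r^2,\qquad |\ddot z|^2=|r\ddot x+2\dot r\dot x|^2+\big(\ddot r-r|\dot x|^2\big)^2 .
\end{equation}
The cost of order $k$ is
\[
c_k(z)=\int_{\{r_t>0\}}|z^{(k)}_t|^2\,dt
\]
if $z$ is locally $H^k$ on $\{r_t>0\}$, and $+\infty$ otherwise. Integrals along a path are always taken over $\{r_t>0\}$, so visits to the vertex are free. This only strengthens our negative results, and the lifts in our positive results stay away from the vertex.

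The next two theorems, stated by their authors over more general spaces and over $\R^d$ respectively, are our point of departure. They are not used in the proofs.

\begin{theorem}\citep[Theorem 8.4]{liero}
If $(\mu_t)$ is absolutely continuous in WFR space with square-integrable metric derivative, then it has a lift with $\int c_1\,dP=\int_0^1|\dot\mu_t|^2\,dt$.
\end{theorem}

\begin{theorem}\citep[Theorem 6]{clancy}
If $(\mu_t)$ is sufficiently smooth, then the flow of its tangent field defines a lift with $\int c_2\,dP=\int_0^1\|\nabla_{\dot\mu_t}\dot\mu_t\|^2_{\mu_t}\,dt$.
\end{theorem}

\subsection{Weakly Smooth Curves}

Call a lift \emph{smooth} if its paths are $C^\infty$, the radius $r$ stays between two positive constants, and $\|\dot x\|_{C^k}+\|r\|_{C^k}\in L^q(P)$ for all finite $k$ and $q$. Every $c_k$ is then integrable. Call a curve \emph{weakly smooth} if its Fourier coefficients are $C^\infty$ in time and satisfy \eqref{eq:weak}.

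\begin{prop}\label{prop:nec}
A curve with a smooth lift is weakly smooth.
\end{prop}
\begin{proof}
The $j$-th derivative of $r_t^2e^{-i\xi\cdot x_t}$ is at most $C_j(1+|\xi|)^j(1+\|\dot x\|_{C^j}+\|r\|_{C^j})^{j+2}$. Integrate against $P$.
\end{proof}

Weak smoothness does not make a density differentiable. For example, every bounded solution of $\partial_t^2\rho=\Delta\rho$ satisfies \eqref{eq:weak}. For $0<\theta<1$ we consider curves with
\begin{equation}\label{eq:holder}
\mu_t=\rho_t\,dx,\qquad \inf_{t,x}\rho_t(x)>0,\qquad \sup_t\|\rho_t\|_{C^\theta(\T^d)}<\infty,
\end{equation}
and we let $\mathcal H^\theta$ be the set of weakly smooth curves that satisfy \eqref{eq:holder}.

\section{Smooth Lifts}

In this section, we state the converse to Proposition \ref{prop:nec} and describe the construction behind it.

\begin{theorem}\label{thm:smooth}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Let $(\mu_t)$ satisfy \eqref{eq:holder} with $\theta>1/2$. Then it has a smooth lift if and only if it is weakly smooth. In that case there is a smooth lift in which each particle either has $r\equiv1$ and $\ddot x$ constant, or has $x$ constant. If the $\mu_t$ are probability measures, there is also a smooth lift with $r\equiv1$.
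\item[(ii)] Let $0<\theta<1/2$, and let $k$ be a positive integer with $\theta<1/2-1/k$. There is a curve of probability measures in $\mathcal H^\theta$ all of whose lifts have $\int(c_2+\dots+c_{k+1})\,dP=\infty$. In particular it has no smooth lift.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is proved in Appendix \ref{app:assembly} and part (ii) in Appendix \ref{app:counter}.
\end{proof}

\begin{remark}
Suppose $\zeta\ge0$ is smooth and supported inside a period cell. Replacing $r_t$ by $\zeta(x_t)r_t$ turns a smooth lift of $\rho_t$ into a lift over $\R^d$ of the compactly supported curve $\zeta^2\rho_t$, and every $c_k$ remains integrable.
\end{remark}

\subsection{Splitting the Population}

Lifts can be mixed, so different particles can be made responsible for different frequencies. We proceed as follows.
\begin{enumerate}
\item Split $\rho$ into pieces $u$ of spatial frequency about $N$, where $N$ runs over the powers of $4$.
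\item Give each piece its own uniform background of mass $N^{-\eta}$, for a small $\eta>0$.
\item Lift the background plus the piece, up to a negligible error, with particles of constant mass.
\item Lift the remainder, which is smooth and positive, by pure growth.
\end{enumerate}

To state the third step, write points of $\T^d$ as $(x,y)\in\T\times\T^{d-1}$. A \emph{block} of frequency $N$ is a smooth real function $u(t,x,y)$ on $\R\times\T^d$, supported in $-1\le t\le2$, whose frequencies satisfy $N/4\le|\xi|\le2N$ in $x$ and are at most $2N$ in each coordinate of $y$, and such that
\begin{equation}\label{eq:block}
\|u\|_\infty\le CN^{-\theta},\qquad \|\partial_t^ju\|_\infty\le C_jN^{j+d}\quad(j\ge0).
\end{equation}
For $V\ge1$, a \emph{$V$-approximation} of $u$ is a smooth real function $\tilde u$ with zero spatial mean such that
\begin{equation}\label{eq:approx}
\|u-\tilde u\|_{C^k([0,1]\times\T^d)}\le C_{j,k}N^{C_k}V^{-j}\qquad\text{for all }j,k\ge0 .
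\end{equation}
Constants never depend on $N$ or $V$. The parameter $V$ will be the typical speed of the particles.

\begin{prop}\label{prop:parabolas}
Let $\theta>1/2$ and $\eta=(\theta-1/2)/3$. If $N$ is large and $1\le V\le N^\eta$, then every block of frequency $N$ has a $V$-approximation $\tilde u$ with the following property. The curve $(1+N^\eta\tilde u)\,dx\,dy$ has a lift $P$ with $r\equiv1$, carried by the paths $t\mapsto(a_0+a_1t+a_2t^2,y)$, such that $\int(|a_1|+|a_2|)^q\,dP\le C_qV^q$ for all $q\ge 1$.
\end{prop}
\begin{proof}
See Appendix \ref{app:parabolas}.
\end{proof}

\subsection{Nonnegative Waves}

The Radon inversion formula writes a block as a \emph{signed} superposition of parabolas. The weight in that formula can be as large as $N^{1-\theta}$, so the difficulty in Proposition \ref{prop:parabolas} is positivity. By duality, we must understand the functions $\Phi(t,x)$ whose integral along every parabola is nonnegative. Parametrize parabolas by $a\in\G=\T\times\R^2$, and put
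\[
\gamma_a(t)=a_0+a_1t+a_2t^2,\qquad \mathcal X\Phi(a)=\int_0^1\Phi(t,\gamma_a(t))\,dt .
\]
The function $\mathcal X\Phi$ solves the wave equation $(\partial_{a_0}\partial_{a_2}-\partial_{a_1}^2)\mathcal X\Phi=0$. After a band-limited cutoff in $(a_1,a_2)$, its spectrum lies in
\[
\Gamma=\big\{\xi(1,t,t^2)+(0,e',e''):\ \xi\in\Z,\ t\in[0,1],\ |e'|,|e''|\le1\big\}.
\]
So we need an estimate for nonnegative waves.

A frequency with first coordinate $\xi\neq0$ can be written uniquely as
\[
[\xi,t,e]:=\xi(1,t,t^2)+(0,0,e).
\]
Let $L$ and $N$ range over $\{1,4,16,\dots\}$, and set $T_N=N^{-1/2}\Z\cap[-1,2]$. For $s\in T_N$ define the sector
\[
\Gamma_{N,s}=\big\{[\xi,t,e]:\ N/4\le|\xi|\le2N,\ |t-s|\le N^{-1/2},\ |e|\le8\big\}.
\]
For $t\in\R$ define a norm on $\R^3$ by
\[
|a|_{L,t}=\max\big(L|\gamma_a(t)|,\ L^{1/2}|\dot\gamma_a(t)|,\ |a_2|\big).
\]
Its unit ball $Q_{L,t}$ has volume $8L^{-3/2}$. We regard functions on $\G$ as functions on $\R^3$ that are periodic in $a_0$, and we write $\Av_{L,t}f(a)$ for the average of $f$ over $a+Q_{L,t}$. Real functions $(g_s)_{s\in T_N}$ on $\G$ form a \emph{Carleson family} of frequency $N$ if $g_s$ has spectrum in $\Gamma_{N,s}$, if $|g_s|\le1$, and if
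\begin{equation}\label{eq:carleson}
\Av_{L,t}\Big(\sum_{|s-t|\le L^{-1/2}}g_s^2\Big)\le1\qquad\text{on $\G$, for all }L\le N\text{ and }t\in\R .
\end{equation}

\begin{prop}\label{prop:wave}
Let $w\ge0$ be integrable on $\G$ with spectrum in $\Gamma$. For every $\eps>0$ and every Carleson family of frequency $N$,
\[
\Big|\int_\G\sum_sg_s\,w\,da\Big|\le C_\eps N^\eps\int_\G w\,da .
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:wave}.
\end{proof}

The trivial bound has $N^{1/2}$ in place of $N^\eps$. The boxes $Q_{L,t}$ are the wave envelopes of \citet{gwz}, and we borrow the frequency decomposition of $\sum_sg_s^2$ from the proof of their Lemma 1.4. We do not need their square function theorem. Instead, positivity lets us apply Cauchy-Schwarz in $L^2(w)$, and the resulting square turns out to be a sum of Carleson families again.

\section{\texorpdfstring{$P$}{P}-Splines with Many Knots}

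In this section, we ask only for control of the acceleration. For $2\le p<\infty$ let
\[
\mathcal A_p(z)=\int\big(|\dot z_t|^p+|\ddot z_t|^p\big)\,r_t^{2-p}\,dt,\qquad \theta_p=\frac{p}{2p+1},
\]
with $\mathcal A_p(z)=\infty$ unless $z$ is locally $H^2$ on $\{r_t>0\}$. The power of $r$ makes $\mathcal A_p$ proportional to the mass of the particle. The exponents $\theta_p$ increase from $\theta_2=2/5$ to $1/2$.

\begin{theorem}\label{thm:acc}
Let $d\ge1$ and $2\le p<\infty$.
\begin{enumerate}
\item[(i)] If $\theta>\theta_p$, every curve in $\mathcal H^\theta$ has a lift with $\int\mathcal A_p\,dP<\infty$. For a curve of probability measures one can take $r\equiv1$.
\item[(ii)] If $0<\theta<\theta_p$, some curve of probability measures in $\mathcal H^\theta$ has no such lift. Nor does it have a lift with $r\equiv1$ and $\iint|\ddot x_t|^p\,dt\,dP<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
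Part (i) is proved in Appendix \ref{app:assembly} and part (ii) in Appendix \ref{app:counter}.
\end{proof}

Given a finite set of knots $\mathcal T\subset[0,1]$ containing $0$ and $1$, the value of the $P$-spline problem of \citet{clancy} is
\[
\Spl(\mathcal T)=\inf\Big\{\int c_2\,dP:\ \eqref{eq:lift}\text{ holds for all }t\in\mathcal T\Big\}.
\]

\begin{corollary}\label{cor:spline}
If $\theta>2/5$, then $\sup_{\mathcal T}\Spl(\mathcal T)<\infty$ for every curve in $\mathcal H^\theta$. If $0<\theta<2/5$, there is a curve in $\mathcal H^\theta$ for which $\Spl(\mathcal T)\to\infty$ as the mesh of $\mathcal T$ tends to zero. That curve has no lift with $\int c_2\,dP<\infty$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:acc}(i), since $c_2\le\mathcal A_2$. For the rest see Appendix \ref{app:counter}.
\end{proof}

\subsection{Kinetic Lifts}

For Theorem \ref{thm:acc}(i) we change the third step of the construction. We spread the background over a range of velocities, place each plane wave of the block on the particles that travel at nearly its speed, and compute the force needed to keep it there. This reverses the proof of the velocity averaging lemmas \citep{golse,diperna}; compare the sharpness constructions of \citet{devore}. The width of the velocity window is dictated by positivity.

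\begin{prop}\label{prop:kinetic}
Let $\theta>\theta_p$ and $\eta=\theta-\theta_p$. If $N$ is large and $V\ge1$, then every block of frequency $N$ has a $V$-approximation $\tilde u$ such that $(1+N^\eta\tilde u)\,dx\,dy$ has a lift with $r\equiv1$ and $\int\mathcal A_p\,dP\le CV^{2p}$.
\end{prop}
\begin{proof}
See Appendix \ref{app:kinetic}.
\end{proof}

\subsection{Fans}

The obstruction is focusing. Here is the heuristic. Put ripples of amplitude $A$ along $R$ space-time tubes of width $1/N$ and duration $R/N$, all pointing away from a common center. Particles that draw these ripples while moving freely must pass through the center, and they create a density of order $AR$ there. Once $R$ is a large multiple of $1/A$ this is forbidden, so a fraction $A$ of the mass must be deflected by $1/N$ in time $R/N$. The cost is $A(NA^2)^p$, which is of order one when $A=N^{-\theta_p}$.

The rigorous form of this argument is an inequality for single paths. Let $J=[1/4,3/4]$. A \emph{pattern} is a family $\Phi_N=N^{-1}\partial_x\Psi_N$, indexed by an unbounded set of positive integers $N$, where the $\Psi_N$ are smooth real functions on $[0,1]\times\T$, supported in $J\times\T$, with
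\[
|\partial_t^j\partial_x^i\Psi_N|\le C_{i,j}N^{i+j}\quad(i,j\ge0),\qquad \|\Phi_N\|_{L^2}\ge c>0 .
\]
When a pattern is evaluated along a path, $x_t$ denotes the first coordinate of the position.

\begin{prop}\label{prop:fan}
Let $2\le p<\infty$. There are a pattern $(\Phi_N)$, finite sets $\Sigma_N\subset J$, and continuous functions $\vartheta_N\ge0$ on $\T$ with $\int\vartheta_N\,dx\le CN^{-\theta_p}$, such that every path that is locally $H^2$ on $\{r_t>0\}$ satisfies
\begin{equation}\label{eq:fan}
\begin{split}
\Big|\int_Jr_t^2\Phi_N(t,x_t)\,dt\Big|\le{}&\frac{C}{\#\Sigma_N}\sum_{s\in\Sigma_N}r_s^2\vartheta_N(x_s)\\
&+CN^{-\theta_p}\int_J\big(|r\ddot x+2\dot r\dot x|+|\dot r|\big)^pr^{2-p}\,dt .
\end{split}
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:fan}.
\end{proof}

Two questions are left open. We do not decide the endpoint cases $\theta=1/2$ and $\theta=\theta_p$. For a fixed $k\ge3$, our results place the threshold for integrability of $c_2+\dots+c_k$ between $\max\big(\frac25,\frac12-\frac1{k-1}\big)$ and $\frac12$, but they do not identify it.

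\appendix

\section{Assembling the blocks}\label{app:assembly}

We fix some cutoffs for all the appendices. Let $\beta_0\in C_c^\infty((-2,2))$ be even, with $0\le\beta_0\le1$ and $\beta_0=1$ on $[-1,1]$. The function $\beta(s)=\beta_0(s)-\beta_0(4s)$ is nonnegative and supported in $1/4\le|s|\le2$. Let $\chi\in C_c^\infty((-1,1))$ be even and nonnegative with $\sum_{n\in\Z}\chi(\cdot-n)=1$, so that $\int\chi=1$. The functions $\chi_{N,s}(t)=\chi(N^{1/2}(t-s))$, $s\in T_N$, sum to one on $[-1,2]$.

\begin{proof}[Proof of Theorems \ref{thm:smooth}(i) and \ref{thm:acc}(i)]
In view of Proposition \ref{prop:nec}, we must construct the lifts for a curve in $\mathcal H^\theta$. Let $S_N=\prod_{l=1}^d\beta_0(D_l/N)$. Then $S_N\rho$ is smooth in $(t,x)$ and converges uniformly to $\rho$. Moreover
\[
S_N\rho-S_{N/4}\rho=\sum_{i=1}^du_{N,i},\qquad u_{N,i}=\beta(D_i/N)\prod_{l<i}\beta_0(4D_l/N)\prod_{l>i}\beta_0(D_l/N)\,\rho .
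\]
The H\"older bound gives the first inequality of \eqref{eq:block} for $u_{N,i}$. Summing \eqref{eq:weak} over $O(N^d)$ modes gives the second. The extension operator of \citet{seeley} is linear and bounded on every $C^j$, $j\ge0$. Applying it in $t$, followed by a cutoff, makes $u_{N,i}$ a block, with the $i$-th coordinate in the role of $x$.

Apply Proposition \ref{prop:parabolas} for the first theorem, or Proposition \ref{prop:kinetic} for the second. By \eqref{eq:approx}, for each integer $n\ge1/\eta$ there is $N_n$ such that the choice $V=N^{1/n}$ gives $\|u_{N,i}-\tilde u_{N,i}\|_{C^n}\le1/N$ for all $N\ge N_n$. Take the $N_n$ strictly increasing, and use $V_N=N^{1/n}$ for $N_n\le N<N_{n+1}$. Then $V_N=N^{o(1)}$, and the errors are summable in every $C^k$. Let $P_{N,i}$ be the resulting lifts.

For a large power $N_*$ of $4$, put $\kappa=d\sum_{N>N_*}N^{-\eta}$ and write
\[
\rho=\sigma+\sum_{N>N_*}\sum_iN^{-\eta}\big(1+N^\eta\tilde u_{N,i}\big),\qquad
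\sigma=S_{N_*}\rho-\kappa+\sum_{N>N_*}\sum_i(u_{N,i}-\tilde u_{N,i}).
\]
The function $\sigma$ is smooth, and it tends uniformly to $\rho$ as $N_*\to\infty$. Fix $N_*$ so that $\sigma>0$ and $\kappa<1$. Let $P_\sigma$ be the law of the path with constant, uniformly distributed position $x$ and radius $r_t=(\sigma_t(x)/(1-\kappa))^{1/2}$. Then
\[
P=(1-\kappa)P_\sigma+\sum_{N>N_*}\sum_iN^{-\eta}P_{N,i}
\]
is a lift of $\rho$. It has the required moments because $\sum_NN^{-\eta}V_N^q<\infty$ for every $q$.

If each $\rho_t$ has mass one, then each $\sigma_t$ has mass $1-\kappa$. As in \citet{moser}, the smooth field $v=\sigma^{-1}\nabla(-\Delta)^{-1}\partial_t\sigma$ solves $\partial_t\sigma+\Div(\sigma v)=0$. We may then take for $P_\sigma$ the law of its flow started from $\sigma_0/(1-\kappa)$, with $r\equiv1$.
\end{proof}

\section{Proof of the wave estimate}\label{app:wave}

\begin{proof}[Proof of Proposition \ref{prop:wave}]
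Assume $\int w=1$. Let $B(N)$ be the supremum of $|\int\sum_sg_sw|$ over Carleson families of frequency $N$, so that $B(N)\le\#T_N\le4N^{1/2}$. We will show that
\begin{equation}\label{eq:recursion}
B(N)^2\le C+C\sum_{L\le16N}B(L)
\end{equation}
with an absolute constant. This suffices: if $B(N)\le C'N^\eps$ for all $N$, then \eqref{eq:recursion} gives $B(N)\le C''N^{\eps/2}$ for all $N$, with $C''$ depending only on $C'$ and $\eps$, and we iterate. Fix a Carleson family $(g_s)$ of frequency $N$.

\medskip\noindent\emph{Step 1: weights.} Taylor's formula for $\gamma_a$ gives
\begin{equation}\label{eq:compare}
|a|_{L,t}\le C_\kappa|a|_{L',t'}\qquad\text{if }L\le L'\text{ and }|t-t'|\le\kappa L^{-1/2}.
\end{equation}
Let $\Omega_{L,t}(a)=L^{3/2}(1+|a|_{L,t})^{-4}$, and let $*$ denote convolution on $\R^3$. For all $L$, all $t$ and all $\kappa\ge1$,
\begin{equation}\label{eq:weighted}
\Omega_{L,t}*\sum_{|s-t|\le\kappa L^{-1/2}}g_s^2\le C_\kappa .
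\end{equation}
Indeed, if $L>N$ the sum has at most $2\kappa+1$ terms. If $L\le N$, bound it by $O(\kappa)$ sums of the form in \eqref{eq:carleson}, centered at points $t'$ within $\kappa L^{-1/2}$ of $t$. For each of them use $\Omega_{L,t}\le C_\kappa\Omega_{L,t'}$ and tile $\R^3$ by translates of $Q_{L,t'}$.

\medskip\noindent\emph{Step 2: three frequencies.} A point of $\Gamma$ with $\xi\ne0$ equals
\[
[\xi,\ t+e'/\xi,\ e''-2te'-e'^2/\xi].
\]
Its second entry lies in $[-1,2]$ and its third in $[-4,4]$.

Suppose that $[\xi_1,t_1,e_1]\in\Gamma_{N,s}$, $[\xi_2,t_2,e_2]\in\Gamma_{N,s'}$ and $[\xi_3,t_3,e_3]$ sum to zero, where $|e_3|\le8$. Pair the sum with the coefficient vector of the polynomial $(t-t_j)(t-t_k)$. This gives
\begin{equation}\label{eq:three}
|\xi_i|\,|t_i-t_j|\,|t_i-t_k|=|e_1+e_2+e_3|\le24\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.
\end{equation}
The cases $i=1,2$ yield
\[
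|t_1-t_2|^2\le|t_1-t_2|\big(|t_1-t_3|+|t_2-t_3|\big)\le192/N,
\]
so $|s-s'|\le16N^{-1/2}$. The same holds if the third frequency is $(0,e',e'')$ with $|e'|\le1$, because then $|\xi_1||t_1-t_2|\le1$. Hence $\int g_sg_{s'}w=0$ unless $|s-s'|\le16N^{-1/2}$. Since $w\ge0$, it follows that
\begin{equation}\label{eq:cs}
\Big(\int\sum_sg_s\,w\Big)^2\le\int\Big(\sum_sg_s\Big)^2w\le33\int\sum_sg_s^2\,w .
\end{equation}

Now suppose that $s=s'$ and that the third frequency lies in $\Gamma_{L,t}$. Then $L/4\le|\xi_3|\le4N$, and the case $i=3$ of \eqref{eq:three} gives $\min_{j=1,2}|t_3-t_j|\le10L^{-1/2}$. So $g_s^2$ is orthogonal to every integrable function with spectrum in $\Gamma_{L,t}$, unless
\begin{equation}\label{eq:near}
L\le16N\qquad\text{and}\qquad|s-t|\le16L^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: decomposing the square.} Let $K_{L,t}$ be the real, even Schwartz function on $\R^3$ whose Fourier transform at $[\xi,t',e]$ is $\beta(\xi/L)\chi_{L,t}(t')\beta_0(e/4)$. The pairing of $a$ with $[\xi,t',e]$ equals the pairing of $(L\gamma_a(t),L^{1/2}\dot\gamma_a(t),a_2)$ with $[\xi/L,L^{1/2}(t'-t),e]$. Therefore $K_{L,t}(a)=L^{3/2}K_{1,0}(L\gamma_a(t),L^{1/2}\dot\gamma_a(t),a_2)$, and
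\begin{equation}\label{eq:kernel}
|K_{L,t}(a)|\le CL^{3/2}(1+|a|_{L,t})^{-7}.
\end{equation}
Let $K_*$ have Fourier transform $\beta_0(4\xi)\beta_0(e')\beta_0(e'')$ at $(\xi,e',e'')$. On $\Gamma$ we have
\[
\hat K_*+\sum_{L\le16N}\sum_{t\in T_L}\hat K_{L,t}=\beta_0\big(\xi/(16N)\big),
\]
which equals one for $|\xi|\le16N$. The spectrum of $g_s^2$ lies in $|\xi|\le4N$. Decomposing $w$ accordingly and using \eqref{eq:near}, we obtain
\begin{equation}\label{eq:square}
\int\sum_sg_s^2\,w=\int\Big(K_**\sum_sg_s^2\Big)w+\sum_{L\le16N}\int\sum_{t\in T_L}g'_{L,t}\,w,
\end{equation}
where
\[
g'_{L,t}=K_{L,t}*H_{L,t},\qquad H_{L,t}=\sum_{|s-t|\le16L^{-1/2}}g_s^2 .
\]
The first term on the right of \eqref{eq:square} is bounded, by \eqref{eq:weighted} and $|K_*|\le C\Omega_{1,0}$.

\medskip\noindent\emph{Step 4: the new families.} We claim that $(g'_{L,t}/C)_{t\in T_L}$ is a Carleson family of frequency $L$. The spectra lie in the right sectors. By \eqref{eq:weighted} and \eqref{eq:kernel} we have $|g'_{L,t}|\le|K_{L,t}|*H_{L,t}\le C$, and so
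\[
(g'_{L,t})^2\le C\,|K_{L,t}|*H_{L,t}.
\]
Let $L_0\le L$ and $|t-t_0|\le L_0^{-1/2}$. By \eqref{eq:compare}, every $b\in a+Q_{L_0,t_0}$ has $|b|_{L,t}\ge c(|a|_{L_0,t_0}-1)$. Integrating \eqref{eq:kernel} over such $b$ gives $\Av_{L_0,t_0}|K_{L,t}|\le C\Omega_{L_0,t_0}$. Each $s$ occurs in at most $33$ of the sums $H_{L,t}$. Consequently
\[
\Av_{L_0,t_0}\Big(\sum_{|t-t_0|\le L_0^{-1/2}}(g'_{L,t})^2\Big)\le C\,\Omega_{L_0,t_0}*\sum_{|s-t_0|\le17L_0^{-1/2}}g_s^2\le C .
\]
This proves the claim. Together with \eqref{eq:cs} and \eqref{eq:square}, it gives \eqref{eq:recursion}.
\end{proof}

\section{Lifting a block by parabolas}\label{app:parabolas}

\begin{proof}[Proof of Proposition \ref{prop:parabolas}]
The variable $y$ is a parameter, and we omit it where possible. Define
\[
g(a)=\frac1{2\pi}\int_\R(|D_x|u)(t,\gamma_a(t))\,dt .
\]

\medskip\noindent\emph{Step 1: the weight is the sum of a multiple of a Carleson family.} Let $A=\|u\|_\infty$. Because of the spectrum of $u$, we can write $|D_x|u/2\pi=\partial_xh$ with $|h|\le CA$ and $|\partial_xh|\le CNA$. Then $g=\sum_{s\in T_N}g_s$, where
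\[
g_s(a)=\int\chi_{N,s}(t)\,\partial_xh(t,\gamma_a(t))\,dt .
\]
The spectrum of $g_s$ lies in $\Gamma_{N,s}$, and $|g_s|\le CN^{1/2}A$.

Fix $L\le N$, $t_0\in\R$ and $a^*\in\R^3$, and consider those $s$ with $|s-t_0|\le L^{-1/2}$. If $a\in Q_{L,t_0}$ and $\chi_{N,s}(t)\ne0$, then $|t-t_0|\le2L^{-1/2}$ and $|\gamma_a(t)|\le7/L$. For $a\in Q_{L,t_0}$ we therefore have
\[
g_s(a^*+a)=\int\chi_{N,s}(t)\,\partial_xh^*(t,\gamma_a(t))\,dt,\qquad h^*(t,x)=\beta_0(Lx/8)\,h(t,x+\gamma_{a^*}(t)),
\]
where $h^*(t,\cdot)$ is a function on the real line. Fix $a_2$ and apply Plancherel's theorem, first in $a_0$ and then in $a_1$. The squared $L^2(\R^2)$ norm of the last integral is
\[
\iint\chi_{N,s}(t)^2|\xi|\,|\widehat{h^*}(t,\xi)|^2\,d\xi\,dt\le C\int\chi_{N,s}(t)^2\,\|h^*(t)\|_2\|\partial_xh^*(t)\|_2\,dt\le CN^{1/2}L^{-1}A^2 .
\]
Sum over the at most $3(N/L)^{1/2}$ values of $s$, integrate over $|a_2|\le1$, and divide by $8L^{-3/2}$. This gives $\Av_{L,t_0}\sum_sg_s^2\le CNA^2$. Thus $(g_s/(CN^{1/2}A))$ is a Carleson family. By Proposition \ref{prop:wave} and \eqref{eq:block},
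\begin{equation}\label{eq:gw}
\Big|\int gw\Big|\le C_\eps N^{1/2-\theta+\eps}\int w
\end{equation}
for every integrable $w\ge0$ with spectrum in $\Gamma$.

\medskip\noindent\emph{Step 2: the approximation.} Let $m\ge0$ be a Schwartz function on $\R$ with $\int m=1$ and spectrum in $[-1,1]$. Put $M_b(a)=m(a_1-b)m(a_2)$ and $M=\int_{-V}^VM_b\,db$, and define
\[
\tilde u(t,x)=\iint(gM)(x-a_1t-a_2t^2,a_1,a_2)\,da_1\,da_2 .
\]
This function has zero mean in $x$. A Fourier mode $\hat u(t)e^{i\xi x}$ of $u$ contributes
\begin{equation}\label{eq:mode}
\frac{|\xi|}{2\pi}\,e^{i\xi a_0}\int\hat u(s)e^{i\xi a_2s^2}e^{i\xi a_1s}\,ds
\end{equation}
to $g$. By Fourier inversion in $a_1$, replacing $M$ by $m(a_2)$ in the definition of $\tilde u$ gives exactly $u$.

Integrate \eqref{eq:mode} by parts $j$ times against $e^{i\xi a_1s}$, and use \eqref{eq:block} and $|\xi|\ge N/4$. This shows that the derivatives of $g$ in $(a_0,y)$ of order at most $k$ are bounded by
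\[
C_{j,k}N^{C_k}(1+|a_2|)^j(1+|a_1|)^{-j}.
\]
Also $0\le m(a_2)-M(a)\le m(a_2)$ everywhere, and $m(a_2)-M(a)\le C_jV^{-j}m(a_2)$ when $|a_1|\le V/2$. Derivatives in $t$ only add derivatives in $a_0$ and polynomial factors in $(a_1,a_2)$. Since $j$ is arbitrary, \eqref{eq:approx} follows.

\medskip\noindent\emph{Step 3: duality.} Choose $0<\eps_q\le1/q!$, independent of $V$, so small that
\[
\lambda(a)=\sum_{q\ge1}\eps_q\Big(\frac{a_1^2+a_2^2}{V^2}\Big)^q\qquad\text{satisfies}\qquad\int_\G\lambda M_b\le1\quad\text{for }|b|\le V.
\]
The function $\lambda M_b$ is an $L^1$ limit of polynomial multiples of $M_b$, so its spectrum lies in $\{0\}\times[-1,1]^2\subset\Gamma$.

For a finite measure $\pi\ge0$ on $\G\times\T^{d-1}$, define a measure $\mathcal X^*\pi$ on $[0,1]\times\T^d$ by $\int\Phi\,d\mathcal X^*\pi=\int\mathcal X\Phi\,d\pi$. The pairs $(\mathcal X^*\pi,s)$ with $\int\lambda\,d\pi\le s<\infty$ form a convex cone. It is weak-$*$ closed: along a convergent net the mass of $\pi$ and $\int\lambda\,d\pi$ are eventually bounded, and $\lambda$ is continuous with compact sublevel sets.

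We claim that this cone contains $((1+N^\eta\tilde u)\,dt\,dx\,dy,\,1)$. If not, the Hahn-Banach theorem gives a continuous $\Phi$ and a number $c\ge0$ such that
\begin{equation}\label{eq:separate}
\mathcal X\Phi+c\lambda\ge0,\qquad\iiint\Phi\,(1+N^\eta\tilde u)\,dt\,dx\,dy+c<0 .
\end{equation}
Fix $y$ and put $Z(y)=\iint\Phi\,dt\,dx+c$. For $|b|\le V$, the function $w_b=(\mathcal X\Phi+c\lambda)M_b$ is nonnegative, has spectrum in $\Gamma$, and has integral at most $Z(y)$. Since $g$ has zero mean in $a_0$, we have $\int g\lambda M_b=0$. Therefore
\[
\iint\Phi\tilde u\,dt\,dx=\int_\G gM\,\mathcal X\Phi=\int_{-V}^V\!\int_\G gw_b\,da\,db .
\]
Now apply \eqref{eq:gw} with $\eps=\eta/2$. As $V\le N^\eta$ and $\theta-1/2=3\eta$, for large $N$ we get
\[
N^\eta\Big|\iint\Phi\tilde u\,dt\,dx\Big|\le CN^{-\eta/2}Z(y)\le Z(y).
\]
Integrating in $y$ contradicts \eqref{eq:separate}, which proves the claim.

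The measure $\pi$ that it provides is a probability measure on parabolas. It has the required marginals for almost every $t$, and hence for every $t$ by continuity. The moment bounds follow from $\int\lambda\,d\pi\le1$.
\end{proof}

\section{Lifting a block by a kinetic flow}\label{app:kinetic}

\begin{proof}[Proof of Proposition \ref{prop:kinetic}]
Again $y$ is a parameter. Let $\tilde u=\beta_0(2D_t/(VN))u$. The multiplier equals one near the origin, so $\|u-\tilde u\|_\infty\le C_j(VN)^{-j}\|\partial_t^ju\|_\infty$. The same applies to the derivatives of $u$, which gives \eqref{eq:approx}. The function $h=N^\eta\tilde u$ has time frequencies $|\tau|\le VN$, and
\[
\|h\|_\infty+\|h\|_{L^2(dt\,dx)}\le A:=CN^{-\theta_p}.
\]

Let $\chi_1(s)=\int_s^\infty\sigma\chi(\sigma)\,d\sigma$, which is even and supported in $(-1,1)$. For a time scale $\ell>0$ and each velocity $v\in\R$, define real functions of $(t,x)$ by
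\[
g=\ell|D_x|\,\chi\big(\ell(D_t+vD_x)\big)h,\qquad G=i\ell^{-1}\sgn(D_x)\,\chi_1\big(\ell(D_t+vD_x)\big)h .
\]
Comparing symbols, we find
\begin{equation}\label{eq:kinetic}
\int g\,dv=h,\qquad\partial_tg+v\,\partial_xg+\partial_vG=0 .
\end{equation}
The operators $\chi(\ell(D_t+vD_x))$ and $\chi_1(\ell(D_t+vD_x))$ are convolutions along lines with dilates of fixed integrable kernels. The operators $|D_x|/N$ and $\sgn D_x$ are uniformly bounded on bounded functions with spectrum in $N/4\le|\xi|\le2N$. These facts and Plancherel's theorem give
\[
|g|\le C_1\ell NA,\qquad|G|\le CA/\ell,\qquad\iiint G^2\,dt\,dx\,dv\le C\ell^{-3}N^{-1}A^2 .
\]

Choose $\ell=1/(36C_1NAV)$. For large $N$ we have $1/\ell\le VN$, so $g$ and $G$ vanish for $|v|>8V$. On $\T\times[-9V,9V]$ put
\[
f=\frac1{18V}+g\ge\frac1{36V},\qquad F=G/f .
\]
By \eqref{eq:kinetic}, $f$ is a probability density with $\int f\,dv=1+h$, and it solves $\partial_tf+\partial_x(vf)+\partial_v(Ff)=0$. The force $F$ is smooth and vanishes near $|v|=9V$. Hence the flow of $\dot x=v$, $\dot v=F$, started from $f|_{t=0}$, has density $f$ at all times. With $y$ uniform and $r\equiv1$, this defines a lift of $1+h$.

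Finally, $|F|\le CV^2NA^2$ and $\iiint F^2f\le CV^4N^2A^5$. So
\[
\iint|\ddot x_t|^p\,dt\,dP\le CA\,(V^2NA^2)^p=CV^{2p}N^pA^{2p+1}\le CV^{2p}.
\]
Since $|\dot x|\le9V$, the bound on $\int\mathcal A_p\,dP$ follows from \eqref{eq:acc}.
\end{proof}

\section{Proof of the fan inequality}\label{app:fan}

\begin{proof}[Proof of Proposition \ref{prop:fan}]
Let $\ell$ run over the negative powers of $4$, and put $R=\lfloor\ell^{-p/(p+1)}\rfloor$ and $N=R/\ell$. Then $(R\ell)^p\le1/R\le CN^{-\theta_p}$. Fix nonzero real functions $\alpha\in C_c^\infty((1,2))$ and $\zeta\in C_c^\infty((-\frac12,\frac12))$, and set
\[
\phi(T,X)=\sum_{n\in\Z}\sum_{j=1}^R\alpha(T)\,\zeta^{(5)}(X-2\pi Rn-jT).
\]
The term $(n,j)$ is supported in the tube $\{1<T<2,\ |X-2\pi Rn-jT|<\frac12\}$, and these tubes are disjoint. Split $J$ into $1/(4\ell)$ intervals of length $2\ell$, let $\Sigma_N$ be the set of their left endpoints, and define
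\[
\Phi_N(t,x)=\sum_{s\in\Sigma_N}\phi\Big(\frac{t-s}{\ell},Nx\Big),\qquad
\vartheta_N(x)=\big(1+\dist(Nx,2\pi R\Z)\big)^{-2}+\frac1R .
\]
Then $\int\vartheta_N\,dx\le C/R$. The norm $\|\Phi_N\|_{L^2}$ is a positive constant, and $\Psi_N$ is obtained by replacing $\zeta^{(5)}$ with $\zeta^{(4)}$. Since $j/\ell\le N$, the family $(\Phi_N)$ is a pattern.

\medskip\noindent\emph{Step 1: integrals along lines.} For $0\le T\le2$ and $X,U\in\R$, put
\begin{align*}
\psi(T,X,U)&=\int_0^\infty\phi(T+\sigma,X+U\sigma)\,d\sigma,\\
\omega(T,X,U)&=\big(1+\dist(X-TU,2\pi R\Z)+(|U|-R)_+\big)^{-1}.
\end{align*}
Then $(\partial_T+U\partial_X)\psi=-\phi$, $|\psi|\le C$, and $\psi=0$ at $T=2$. We claim that
\begin{equation}\label{eq:psi}
|\partial_U\psi|\le C\omega^2\quad\text{for all }T,\qquad|\psi|\le C\omega^2\quad\text{at }T=0 .
\end{equation}
Write $W=U-j$ and $Y=X-2\pi Rn-jT$. The tube $(n,j)$ contributes
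\[
\int_0^\infty\alpha(T+\sigma)\zeta^{(5)}(Y+W\sigma)\,d\sigma\quad\text{to }\psi,\qquad
\int_0^\infty\sigma\alpha(T+\sigma)\zeta^{(6)}(Y+W\sigma)\,d\sigma\quad\text{to }\partial_U\psi .
\]
Both vanish unless $|X-TU-2\pi Rn|=|Y-TW|\le\frac12+2|W|$. So for each $j$ at most $C(1+|W|)$ tubes contribute. Since $(|U|-R)_+\le|W|$, each contributing tube has $(1+|W|)^{-1}\le3\omega$.

Both integrals are bounded. When $|W|\ge1$, we integrate by parts five times. Thus in all cases they are $O((1+|W|)^{-5})$, apart from boundary terms at $\sigma=0$. Summed over the contributing tubes, these bounds give at most $C\omega^2\sum_j(1+|U-j|)^{-2}\le C\omega^2$. The boundary terms vanish unless $(T,X)$ lies in the tube. This happens for at most one tube, and never at $T=0$. For $\partial_U\psi$ the factor $\sigma$ removes the first boundary term, and the others are $O(|W|^{-2})=O(\omega^2)$. This proves \eqref{eq:psi}.

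\medskip\noindent\emph{Step 2: integrals along paths.} We may assume that the last integral in \eqref{eq:fan} is finite. Fix $s\in\Sigma_N$, put $t=s+\ell T$, $X=Nx_t$ and $U=R\dot x_t$, and let primes denote $d/dT$. Then $X'=U$. Where $r>0$, put
\[
\delta=R\ell\,\frac{|r\ddot x+2\dot r\dot x|+|\dot r|}{r},\qquad H=r^2\Big(\omega^2+\frac1R\Big)\le2r^2 .
\]
We have $|r'|\le r\delta/R$ and $|U'|\le2\delta(1+|U|/R)$. As $|U|\le R+1/\omega$, it follows that $r^2\omega^2|U'|\le4H\delta$. Also $|\omega'|\le3\omega^2|U'|$, because $(X-TU)'=-TU'$. Together with \eqref{eq:psi}, these bounds give
\[
|H'|\le CH\delta,\qquad\big|(r^2\psi)'+r^2\phi\big|=\big|2rr'\psi+r^2U'\partial_U\psi\big|\le CH\delta .
\]
Moreover $H\delta\le H+2r^2\delta^p$, which is integrable. The functions $H$ and $r^2\psi$ are $O(r^2)$, so they extend continuously by zero to $\{r=0\}$, and the extensions are absolutely continuous on $[0,2]$. Gronwall's inequality now yields
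\[
\Big|\int_0^2r^2\phi\,dT\Big|\le CH(0)+C\int_0^2H\delta\,dT\le CH(0)+C\int_0^2r^2\delta^p\,dT .
\]
Finally $H(0)\le r_s^2\vartheta_N(x_s)$. Multiplying by $\ell$, summing over $s$ and using $(R\ell)^p\le CN^{-\theta_p}$ gives \eqref{eq:fan}.
\end{proof}

\section{Construction of the counterexamples}\label{app:counter}

We write $\langle\cdot,\cdot\rangle$ for the inner product in $L^2(dt\,dx)$. The first lemma turns a pattern into a curve.

\begin{lemma}\label{lem:pattern}
For every pattern and every $0<\theta<1$, there is a curve of probability densities $\rho$ in $\mathcal H^\theta$ with $\limsup_NN^\theta\langle\Phi_N,\rho\rangle>0$.
\end{lemma}
\begin{proof}
The bounds on $\Psi_N$ and $\partial_x\Phi_N$ show that the part of $\Phi_N$ outside $2N/K\le|\xi|\le KN$ has $L^2$ norm $O(1/K)$. So for a large fixed $K$, the function
\[
\tilde\Phi_N=\beta_0\big(D_x/(KN)\big)\big(1-\beta_0(KD_x/N)\big)\Phi_N
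\]
satisfies $\langle\Phi_N,\tilde\Phi_N\rangle\ge c^2/2$. Its spatial spectrum lies in $N/K\le|\xi|\le2KN$, and $|\partial_t^j\partial_x^i\tilde\Phi_N|\le C_{i,j}N^{i+j}$. Choose indices with $N_1$ large and $N_{n+1}\ge N_n^2$, and let
\[
\rho=1+\sum_nN_n^{-\theta}\tilde\Phi_{N_n},
\]
viewed on $\T^d$ as a function of the first coordinate. This lacunary series has mass one, is at least $1/2$, and is bounded in $C^\theta$. Its terms have disjoint spectra, so \eqref{eq:weak} holds. In $\langle\Phi_{N_n},\rho\rangle$, the terms before the $n$-th contribute $O(N_{n-1}^{1-\theta}/N_n)$, by one integration by parts in $x$. The terms after it contribute $O(N_{n+1}^{-\theta})$. Both are $o(N_n^{-\theta})$.
\end{proof}

The second lemma says that on the cone, mass and acceleration control speed. Put $\|z\|=r_0+r_1+c_2(z)^{1/2}$.

\begin{lemma}\label{lem:speed}
If $\|z\|<\infty$, then $r_t\le\|z\|$ on $[0,1]$, and $|\dot z_t|\le4\|z\|$ for all $t\in J$ with $r_t>0$.
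\end{lemma}
\begin{proof}
Consider a component of $\{r_t>0\}$, with endpoints $t_-<t_+$. Let $\Xi(t)\in\R^{d+1}$ be the coordinates of the vector $r\partial_r$ in a parallel orthonormal frame along $z$. Since $\nabla_{\dot z}(r\partial_r)=\dot z$, we have $|\Xi|=r$ and $|\Xi^{(j)}|=|z^{(j)}|$. Thus $\Xi\in H^2(t_-,t_+)$. It differs from the affine function with the same endpoint values by at most $c_2(z)^{1/2}$, and the same holds for the derivatives. The endpoint values have norms at most $r_0$ and $r_1$. If the component meets $J$, then either both of them vanish or $t_+-t_-\ge1/4$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}(ii) and Corollary \ref{cor:spline}]
Apply Lemma \ref{lem:pattern} to the pattern of Proposition \ref{prop:fan}. Suppose that $\rho$ has a lift of either kind in Theorem \ref{thm:acc}(ii). By \eqref{eq:acc}, the last integral in \eqref{eq:fan} is then $P$-integrable. Integrating \eqref{eq:fan} gives
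\begin{equation}\label{eq:contra}
|\langle\Phi_N,\rho\rangle|\le\frac{C}{\#\Sigma_N}\sum_{s\in\Sigma_N}\int\vartheta_N\rho_s\,dx+CN^{-\theta_p}\le CN^{-\theta_p},
\end{equation}
because $\rho$ is bounded. For $\theta<\theta_p$ this contradicts Lemma \ref{lem:pattern}.

Now let $p=2$. Suppose that $P_n$ satisfies \eqref{eq:lift} at knots $\mathcal T_n$ whose mesh tends to zero, and that $\int c_2\,dP_n$ is bounded. Then $\int\|z\|^2\,dP_n$ is bounded. Let $(\nu^n_t)$ be the curve that $P_n$ lifts. By Lemma \ref{lem:speed}, for each smooth $\varphi$ the functions $t\mapsto\int\varphi\,d\nu_t^n$ are Lipschitz on $J$, uniformly in $n$. Hence $\nu_t^n\to\mu_t$ weakly for every $t\in J$, with uniformly bounded masses. The same lemma bounds the last integral in \eqref{eq:fan} by $C\|z\|^2$. Integrate \eqref{eq:fan} against $P_n$ and let $n\to\infty$ with $N$ fixed. This gives \eqref{eq:contra} again, a contradiction.
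\end{proof}

The last proof uses a random pattern and an entropy bound, in the spirit of the ``connect the dots'' problem of \citet{arias}.

\begin{proof}[Proof of Theorem \ref{thm:smooth}(ii)]
Fix a nonzero real $\alpha\in C_c^\infty((0,1))$. For $N\ge4$ a power of $4$, let
\[
\Phi_N(t,x)=\sum_{i=N/4}^{3N/4-1}\eps_i\,\alpha(Nt-i)\cos Nx,\qquad\eps_i=\pm1 .
\]
This is a pattern for every choice of signs. Put $\mathcal E(z)=\|z\|^2+c_3(z)+\dots+c_{k+1}(z)$. We will choose the signs so that
\begin{equation}\label{eq:random}
\Big|\int_Jr_t^2\Phi_N(t,x_t)\,dt\Big|\le CN^{-1/2+1/k}(\log N)^{1/2}\,\mathcal E(z)\qquad\text{for every path }z.
\end{equation}
The curve of Lemma \ref{lem:pattern} then has no lift with $\int\mathcal E\,dP<\infty$, since $\theta<1/2-1/k$. This is the assertion of the theorem.

Both sides of \eqref{eq:random} are quadratic under dilations of $r$, so it suffices to bound the left side when $\mathcal E(z)\le1$. By Lemma \ref{lem:speed} we then have $r\le1$, and $|\dot z|\le4$ on $J$. With $\beta_1(s)=s^2\beta(s)$, write $r^2=\sum_\lambda\lambda^2\beta_1(r/\lambda)$, where $\lambda=1,\frac14,\frac1{16},\dots$. Put
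\[
W_\lambda(t)=\beta_1(r_t/\lambda)\,e^{ix_t}.
\]
If $t\in J$ and $r_t\ge\lambda/4$, then $t$ lies in a subinterval of $J$ of length $\lambda/32$ on which $r>0$. On this interval apply the Sobolev inequality to $\Xi^{(j)}$, with $\Xi$ as in Lemma \ref{lem:speed}. It gives $|z_t^{(j)}|\le C\lambda^{-1/2}$ for $2\le j\le k$. Hence $|z_t^{(j)}|\le C\lambda^{1-j}$ for $1\le j\le k$. By scaling, the $j$-th covariant derivative of the function $\beta_1(r/\lambda)e^{ix}$ on the cone is $O(\lambda^{-j})$. The chain rule now shows that $W_\lambda\in C^k(J)$, with $|W_\lambda^{(j)}|\le C\lambda^{-j}$ for $0\le j\le k$.

Split $J$ into $O(\lambda^{-1}N^{2/k})$ equal intervals. On each, replace $W_\lambda$ by its Taylor polynomial of degree $k-1$ in the rescaled variable, and round the coefficients. Every $W_\lambda$ is thereby uniformly within $N^{-2}$ of a member of a fixed set $\mathcal N_\lambda$ of uniformly bounded functions, with
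\[
\log\#\mathcal N_\lambda\le C\lambda^{-1}N^{2/k}\log N .
\]

The function $F(W)=|W|\cos(N\arg W)$ is $CN$-Lipschitz on $\mathbb C$. Let
\[
\Lambda(W)=\sum_i\eps_i\int\alpha(Nt-i)F(W(t))\,dt,
\]
so that the integral in \eqref{eq:random} equals $\sum_\lambda\lambda^2\Lambda(W_\lambda)$. Take the signs independent and uniform. For $W\in\mathcal N_\lambda$, the sum $\Lambda(W)$ has $N/2$ terms of size $O(1/N)$, so Hoeffding's inequality gives $\mathbb P(|\Lambda(W)|>sN^{-1/2})\le2e^{-cs^2}$. Take $s^2=C'\lambda^{-1}N^{2/k}\log N$ with $C'$ large. A union bound over all $\lambda$ and all $W\in\mathcal N_\lambda$ leaves a choice of signs for which none of these events occurs. For that choice,
\[
|\Lambda(W_\lambda)|\le C\lambda^{-1/2}N^{-1/2+1/k}(\log N)^{1/2}+C/N
\]
for every $\lambda$ and every path with $\mathcal E(z)\le1$. Multiplying by $\lambda^2$ and summing gives \eqref{eq:random}.
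\end{proof}

\begin{thebibliography}{}

\bibitem[Abedi, 2025]{abedi}
Abedi, E. (2025). Fractional Sobolev paths on Wasserstein spaces and their energy-minimizing particle representations. arXiv:2502.12068.

\bibitem[Almi and Sodini, 2026]{almi}
Almi, S. and Sodini, G.~E. (2026). A Lagrangian superposition principle for the continuity equation with reaction. arXiv:2609.11300.

\bibitem[Ambrosio et~al., 2008]{ags}
Ambrosio, L., Gigli, N., and Savar\'e, G. (2008). {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition.

\bibitem[Arias-Castro et~al., 2005]{arias}
Arias-Castro, E., Donoho, D.~L., Huo, X., and Tovey, C.~A. (2005). Connect the dots: how many random points can a regular curve pass through? {\em Advances in Applied Probability}, 37(3):571--603.

\bibitem[Benamou et~al., 2019]{benamou}
Benamou, J.-D., Gallou\"et, T.~O., and Vialard, F.-X. (2019). Second-order models for optimal transport and cubic splines on the Wasserstein space. {\em Foundations of Computational Mathematics}, 19(5):1113--1143.

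\bibitem[Bredies et~al., 2022]{bredies}
Bredies, K., Carioni, M., and Fanzon, S. (2022). A superposition principle for the inhomogeneous continuity equation with Hellinger-Kantorovich-regular coefficients. {\em Communications in Partial Differential Equations}, 47(10):2023--2069.

\bibitem[Brigati et~al., 2025]{brigati}
Brigati, G., Maas, J., and Quattrocchi, F. (2025). Kinetic optimal transport (OTIKIN) -- Part 1: Second-order discrepancies between probability measures. arXiv:2502.15665.

\bibitem[Chen et~al., 2018]{chen}
Chen, Y., Conforti, G., and Georgiou, T.~T. (2018). Measure-valued spline curves: An optimal transport viewpoint. {\em SIAM Journal on Mathematical Analysis}, 50(6):5947--5968.

\bibitem[Chewi et~al., 2020]{chewi}
Chewi, S., Clancy, J., Le~Gouic, T., Rigollet, P., Stepaniants, G., and Stromme, A.~J. (2020). Fast and smooth interpolation on Wasserstein space. arXiv:2010.12101.

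\bibitem[Clancy and Su\'arez, 2022]{clancy}
Clancy, J. and Su\'arez, F. (2022). Wasserstein-Fisher-Rao splines. arXiv:2203.15728.

\bibitem[DeVore and Petrova, 2001]{devore}
DeVore, R. and Petrova, G. (2001). The averaging lemma. {\em Journal of the American Mathematical Society}, 14(2):279--296.

\bibitem[DiPerna and Lions, 1989]{diperna}
DiPerna, R.~J. and Lions, P.-L. (1989). Global weak solutions of Vlasov-Maxwell systems. {\em Communications on Pure and Applied Mathematics}, 42(6):729--757.

\bibitem[Fornasier et~al., 2026]{fornasier}
Fornasier, M., Klemenc, J., and Scagliotti, A. (2026). A Lions lift framework for gradient and Newtonian evolutions in Wasserstein spaces. arXiv:2611.24761.

\bibitem[Golse et~al., 1988]{golse}
Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. {\em Journal of Functional Analysis}, 76(1):110--125.

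\bibitem[Guth et~al., 2020]{gwz}
Guth, L., Wang, H., and Zhang, R. (2020). A sharp square function estimate for the cone in $\R^3$. {\em Annals of Mathematics}, 192(2):551--581.

\bibitem[Lavenant, 2023]{lavenant}
Lavenant, H. (2023). Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260.

\bibitem[Liero et~al., 2018]{liero}
Liero, M., Mielke, A., and Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. {\em Inventiones mathematicae}, 211(3):969--1117.

\bibitem[Lisini, 2007]{lisini}
Lisini, S. (2007). Characterization of absolutely continuous curves in Wasserstein spaces. {\em Calculus of Variations and Partial Differential Equations}, 28(1):85--120.

\bibitem[Moser, 1965]{moser}
Moser, J. (1965). On the volume elements on a manifold. {\em Transactions of the American Mathematical Society}, 120:286--294.

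\bibitem[Saidi et~al., 2026]{saidi}
Saidi, T.~L., Mena, G., and Gunsilius, F. (2026). On the differential-geometric equivalence of Hellinger-Kantorovich and cone-Wasserstein spaces. arXiv:2605.24329.

\bibitem[Schiebinger et~al., 2019]{schiebinger}
Schiebinger, G., Shu, J., Tabaka, M., et~al. (2019). Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. {\em Cell}, 176(4):928--943.

\bibitem[Seeley, 1964]{seeley}
Seeley, R.~T. (1964). Extension of $C^\infty$ functions defined in a half space. {\em Proceedings of the American Mathematical Society}, 15:625--626.

\end{thebibliography}
\end{document}
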